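# Target Shift as Supervision: Near-Minimax Rates for Kernel Regression with Unlabeled Test Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset shift is usually treated as a cost, and a correction is called optimal if it restores the rate available without shift. We show that target shift can instead improve that rate. We consider kernel regression with $n$ labeled examples and a known train-to-test weight. Unlabeled test inputs arrive in $J$ batches of size $m\ge2$, each under its own unknown target shift. Labels and weights are bounded, and standard source, capacity and embedding conditions hold with exponents $r,s$. Suppose the label is within $a$ of a linear combination of the batch weights with coefficients of size $B$, and these weights have effective dimension $p$. Then one estimator, which knows none of these parameters, attains the squared error

$$\min\Big\{n^{-\frac{2r}{2r+s}},\ a^2+\frac pn\wedge\frac B{\sqrt n}+\Big(\frac{B^2}{Jm}\Big)^{\frac{2r}{2r+s}}+\Big(\frac{B^4}{Jm^2}\Big)^{\frac{2r}{4r+s}}\Big\}$$

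up to logarithms. A matching lower bound holds for periodic Sobolev kernels when $B\ge6$ and $2\le p\le J$. For small $a$, the curse of dimensionality thus moves from the labeled to the unlabeled sample. If the batches differ by covariate shift, under otherwise identical assumptions, they do not improve the minimax rate.

## 1 Introduction

Test data are rarely collected at one time and place. They come from different hospitals, regions or weeks, and their distribution changes from one batch to the next. Under covariate shift the law of the label given the input stays fixed. Under target shift the law of the input given the label does.

Gogolashvili [2022] compared these two scenarios for importance weighted kernel ridge regression (IW-KRR). With bounded weights, IW-KRR reaches the squared error $n^{-2r/(2r+s)}$ of Caponnetto and De Vito [2007] in both. The 2026 revision adds a matching lower bound under target shift. Unlabeled test inputs enter this literature as a means of estimating the weights [Zhang et al., 2013; Kim et al., 2024]. The finite-sample theory of Liu and Guo [2026] shows that, with enough data for weight estimation, the same classical rate is recovered. Throughout, the rate without shift is the best outcome on offer.

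We ask whether it is really the limit. Can a shift supply information about the regression function? How many labels can it replace, if its weights are unknown? Does the answer depend on the type of shift?

The starting point is the function $\psi(x)=\mathbb E[v(y)\mid x]$, the denominator in Gogolashvili's bias term for a label weight $v$. It is also the density ratio that $v$ induces on the inputs, so it can be seen without labels. If the label is a linear combination of several weights, then the regression function is the same combination of the corresponding functions $\psi$. Labels are needed only to find the coefficients.

Versions of this mechanism are known. With known class proportions it underlies learning from label proportions and from two unlabeled samples [Quadrianto et al., 2009; Lu et al., 2019]. With unknown proportions, Roberts et al. [2022] identify finitely many classes from shifted domains under a separability condition. Two inputs from one batch also resemble the two views of multi-view and self-supervised learning, where learned features reduce the need for labels [Ando and Zhang, 2007; Kakade and Foster, 2007; Lee et al., 2021; Tosh et al., 2021]. Schölkopf et al. [2012] argued that unlabeled data can help when the label causes the input, but not in the opposite direction. To our knowledge, none of these works determines a nonparametric minimax rate jointly in the labeled and unlabeled sample sizes.

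Our main result is that rate, up to logarithms. The label may be continuous, and the batch weights need not be identifiable. Only the regression function is assumed smooth, not the law of the input given the label. Three consequences follow.

1. When the batch weights nearly span the label, the number of labels needed has an exponent that depends on neither smoothness nor dimension.
2. There is a critical batch size, $m=B^2J^{2r/s}$. Above it, the unlabeled inputs contribute the error of $Jm/B^2$ labeled examples. Below it, a different exponent appears.
3. Under covariate shift there is no gain. Nor is there under a fixed family of target shifts whose weights do not span the label.

Section 2 describes the problem and the algorithm. Section 3 gives the upper and lower bounds, and Section 4 treats the cases without gain. Section 5 contains examples. Proofs are in Section 7.

## 2 The learning problem with drifting test data

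Let $X$ be a measurable space and let labels lie in $[-1,1]$. We observe $n\ge2$ independent pairs from $\rho^{tr}$. As in Gogolashvili [2022], the weight $w=d\rho^{te}/d\rho^{tr}$ is known. The case $w\equiv1$ is allowed. The goal is to estimate

$$f(x)=\mathbb E[y\mid x]$$

in the norm $\|\cdot\|_\rho$ of $L^2(\rho^{te}_X)$. Expectations over $(x,y)$ always refer to $\rho^{te}$.

The test distribution is a mixture $\rho^{te}=J^{-1}\sum_{j=1}^J\rho_j$ of $J\ge2$ populations. From each $\rho_j$ we observe a batch of $m\ge2$ inputs without labels. All observations are independent. The *batch weights*

$$v_j=d\rho_{j,Y}/d\rho^{te}_Y$$

are unknown functions of the label. We distinguish two scenarios.

(i) **Target shift:** all $\rho_j$ share the conditional law of $x$ given $y$. Then $d\rho_j=v_j(y)\,d\rho^{te}$, and batch $j$ has input density $\psi_j(x)=\mathbb E[v_j(y)\mid x]$ with respect to $\rho^{te}_X$.

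(ii) **Covariate shift:** all $\rho_j$ share the conditional law of $y$ given $x$.

### 2.1 Notations and Auxiliary Operators

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(x,x)\le1$. Write $K_x=K(\cdot,x)$ and $(u\otimes u')h=\langle u',h\rangle u$. Let $T=\mathbb E[K_x\otimes K_x]$ be the covariance operator on $\mathcal H$, and $L$ the integral operator of $K$ on $L^2(\rho^{te}_X)$. The drift is described by the operator

$$\Sigma=\frac1J\sum_{j=1}^Jv_j\otimes v_j\quad\text{on }L^2(\rho^{te}_Y).$$

We write $\sigma_k(\cdot)$ for the $k$-th largest eigenvalue and put $\ell=3\log(Jm)$.

### 2.2 The algorithm

**Step 1: learn hypothesis spaces from the batches.** Split each batch into two halves, dropping one input if $m$ is odd. Let $k_j'$ and $k_j''$ be the averages of $K_x$ over the halves of batch $j$. Let $\hat T$ be the average of $K_x\otimes K_x$ over all batches. Form

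$$\hat A_\lambda=(\hat T+\lambda)^{-1/2}\Big[\frac1{2J}\sum_j\big(k_j'\otimes k_j''+k_j''\otimes k_j'\big)\Big](\hat T+\lambda)^{-1/2}.$$

Take the eigenvectors of the $q$ largest positive eigenvalues, or of all positive eigenvalues if there are fewer. Let $V_{\lambda,q}\subset\mathcal H$ be the image of their span under $(\hat T+\lambda)^{-1/2}$.

This is kernel discriminant analysis of the batch index, and it reduces to a matrix eigenproblem of size at most $Jm$. Multiplying independent halves is the usual device for removing the contribution of within-batch noise.

**Step 2: correct the training sample.** Keep each labeled pair with probability $w/\|w\|_\infty$. The retained pairs are independent draws from $\rho^{te}$. Split them into two halves. If fewer than two remain, return $0$.

**Step 3: fit and select.** On the first half, compute least squares over $V_{\lambda,q}$ and kernel ridge regression with parameter $\lambda$, for all $\lambda\in\{1,2^{-1},\dots,2^{-n}\}$ and $1\le q\le n$. Clip every fit to $[-1,1]$. Return the fit $\hat f$ with the smallest squared error on the second half.

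## 3 Learning Guarantees under Target Shift

The first three assumptions are standard.

**Assumption 1.** $f=L^rg$ with $\|g\|_\rho\le R$, for some $r\in(0,1]$.

**Assumption 2.** For some $s\in(0,1]$ and $E\ge1$, and all $\lambda\in(0,1]$,

$$\operatorname{Tr}\big[T(T+\lambda)^{-1}\big]\le E\lambda^{-s},\qquad \sup_x\|(T+\lambda)^{-1/2}K_x\|_{\mathcal H}^2\le E\lambda^{-2r-s}.$$

The second inequality is an embedding condition [cf. Fischer and Steinwart, 2020]. It holds automatically when $2r+s\ge1$, and so throughout the attainable case $r\ge1/2$.

**Assumption 3.** $w\le W$, and $v_j\le W$ for all $j$.

The last assumption concerns only the label distributions. It involves neither the inputs nor $f$.

**Assumption 4.** There are $a\ge0$, $B\ge1$, an integer $p\ge1$ and real numbers $c_1,\dots,c_J$ such that

$$\Big\|y-\frac1J\sum_jc_jv_j(y)\Big\|_{L^2(\rho^{te}_Y)}\le a,\qquad\frac1J\sum_jc_j^2\le B^2,\qquad \operatorname{Tr}\big[\Sigma(\Sigma+a^2/B^2)^{-1}\big]\le p.$$

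For $a=0$ the trace is read as the rank of $\Sigma$.

The choice $p=J$ is always valid. The number $1/B$ measures the strength of the drift: shrinking every $v_j-1$ by some factor enlarges the centered coefficients by that factor.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, whatever the relation between the batches,*

$$\mathbb E\|\hat f-f\|_\rho^2\le C\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+s}}.\tag{1}$$

*If the batches differ by target shift and Assumption 4 holds, then also*

$$\mathbb E\|\hat f-f\|_\rho^2\le C\Big[a^2+\frac{p\log n}n\wedge B\sqrt{\frac{\log n}n}+\Big(\frac{B^2\ell}{Jm}\Big)^{\frac{2r}{2r+s}}+\Big(\frac{B^4\ell^2}{Jm^2}\Big)^{\frac{2r}{4r+s}}\Big].\tag{2}$$

*The constant $C$ depends only on $r,s,R,E,W$.*

For lower bounds we use the **Sobolev design**. Here $X$ is the $d$-dimensional torus and $\rho^{te}_X$ is uniform. The kernel is translation invariant, with Fourier coefficients of order $(1+|\nu|)^{-d/s}$ for some $s\in(0,1)$. The squared norm in Assumption 2 is then constant in $x$ and equal to the trace, so that assumption holds for every $r$. Assumption 1 describes a Sobolev ball of smoothness $\beta=rd/s$.

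**Theorem 2 (Lower bound).** *Fix a Sobolev design, $r\in(0,1]$, $R>0$ and $W\ge2$. There is $c>0$ such that, for all $n,m\ge2$, $2\le p\le J$, $a\ge0$ and $B\ge6$,*

$$\inf_{\tilde f}\sup\mathbb E\|\tilde f-f\|_\rho^2\ge c\min\Big\{n^{-\frac{2r}{2r+s}},\ a^2+\frac pn\wedge\frac B{\sqrt n}+\Big(\frac{B^2}{Jm}\Big)^{\frac{2r}{2r+s}}+\Big(\frac{B^4}{Jm^2}\Big)^{\frac{2r}{4r+s}}\Big\}.$$

*The supremum runs over target shift problems with $w\equiv1$ that satisfy Assumptions 1–4. On the same class, every estimator that ignores the batches has worst-case risk at least $c\,n^{-2r/(2r+s)}$.*

We draw three conclusions.

First, there are two ways to reach squared error $\varepsilon$, up to logarithms. One is to collect $n\gtrsim\varepsilon^{-1-s/2r}$ labels. The other is to have

$$a^2\lesssim\varepsilon,\qquad n\gtrsim\frac p\varepsilon\wedge\frac{B^2}{\varepsilon^2},\qquad Jm\gtrsim B^2\varepsilon^{-1-s/2r},\qquad Jm^2\gtrsim B^4\varepsilon^{-2-s/2r}.$$

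For example, take $\beta=1$ and $d=20$. Any method using only the labeled sample, including IW-KRR, needs order $\varepsilon^{-11}$ labels. If $a=0$ and $p,B$ are bounded, order $\varepsilon^{-1}$ labels suffice up to logarithms. The cost $\varepsilon^{-11}$ is then paid in unlabeled inputs.

Second, the last term of the rate is dominated by the preceding one exactly when $m\ge B^2J^{2r/s}$. To interpret this, give each unlabeled input the number $c_j$ of its batch. When $a=0$, the conditional mean of this number given $x$ is $J^{-1}\sum_jc_j\psi_j(x)=f(x)$. So $c_j$ acts as a label with noise level $B$, which explains the term in $B^2/(Jm)$. The term in $B^4/(Jm^2)$ arises because the $c_j$ are unknown. It is analogous to the weak-signal threshold in spiked covariance models [Cai et al., 2013]. Even batches of two inputs can improve the rate when $J$ is large.

Third, a stronger drift means a smaller $B$, and hence a smaller error. For the train-to-test weight the dependence goes the other way.

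## 4 Effect of the Type and Direction of the Shift

### 4.1 Covariate shift

Covariate shift also moves the label distribution, so Assumption 4 makes sense there too. It does not help.

**Theorem 3.** *Fix a Sobolev design, $r\in(0,1]$, $R>0$ and $W\ge2$. There are $B_0,c>0$ with the following property. Consider covariate shift problems with $w\equiv1$ satisfying Assumptions 1–4 with $a=0$, $p=2$ and $B=B_0$. For all $n,J,m\ge2$, their minimax risk is at least $c\,n^{-2r/(2r+s)}$.*

With (1), this shows that $\hat f$ is minimax up to logarithms in both scenarios on the Sobolev design. It does not need to be told which one holds.

### 4.2 A fixed family of target shifts

The span condition is necessary for each individual family of label distributions.

**Theorem 4.** *Fix a Sobolev design, $r\in(0,1]$ and $R\ge2\|L^{-r}1\|_\rho$. Fix also $\rho^{te}_Y$ and bounded batch weights $v_1,\dots,v_J$. Consider all target shift problems with these label distributions, $w\equiv1$ and Assumption 1.*

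*(a) If $y\in\operatorname{span}\{v_1,\dots,v_J\}$ in $L^2(\rho_Y^{te})$, the minimax risk is at most $C\big[\log n/n+(\log m/m)^{2r/(2r+s)}\big]$.*

*(b) Otherwise it is at least $c\,n^{-2r/(2r+s)}$ for every $m$, even if the $v_j$ are known.*

*The constants do not depend on $n$ or $m$.*

Part (b) includes the case of a nonconstant label and no drift, $v_j\equiv1$. So the invariance of the law of $x$ given $y$ gives no gain by itself. The label distribution has to move.

## 5 Examples

**Finitely many label values.** Suppose the label takes $p$ values and the $J$ vectors of label proportions span $\mathbb R^p$. Then Assumption 4 holds with $a=0$ and some finite $B$. No separation between the class-conditional input laws is required.

**Drift of high rank.** Suppose the first two conditions of Assumption 4 hold with $a=0$ and bounded $B$, and $\sigma_k(\Sigma)\lesssim k^{-1/s'}$ with $s'<1$. Applying (2) with $a^2=n^{-1/(1+s')}$ makes the labeled part of the error $O(n^{-1/(1+s')}\log n)$. Its exponent is set by the drift and not by the input space.

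**A drifting mean.** The next result covers, for example, a truncated Gaussian label with a moving location.

**Proposition 5.** *Let $\pi$ be any probability measure on $[-1,1]$, and let $d\rho_{j,Y}\propto e^{t_jy}d\pi$. Suppose $t_1,\dots,t_J$ form the equispaced grid of $[-1,1]$, in any order. For every integer $q\ge2$ with $8q^2\le J$, Assumption 4 holds with*

$$p=q+1,\qquad B=Cq^3,\qquad a=C'q^3/(q-1)!,$$

*where $C,C'$ are absolute constants. Moreover $v_j\le e^4$.*

Take $q=\lceil\log n\rceil+1$, $J\ge8q^2$ and $m\ge J^{2r/s}$. Under target shift and Assumptions 1–3, Theorem 1 gives the error $n^{-1}+(Jm)^{-2r/(2r+s)}$ up to logarithms. Thus order $\log^2n$ batches suffice even for a continuous label.

## 6 Conclusion

For drifting test data, covariate shift and target shift have different minimax rates even when all weights are bounded. Under covariate shift the supervised rate is the limit. Under a target shift whose weights span the label, unlabeled batches can carry the whole nonparametric part of the problem.

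The results have limits. The bounds match only up to logarithms, and the lower bounds are for the Sobolev design. The train-to-test weight is assumed known, and we estimate the regression function of the pooled test population, not that of each batch. Finally, the lower bounds for the term $a^2$ and for the growth in $p$ use distributions in which the label determines the input. These terms may improve if the law of the input given the label is assumed regular.

## 7 Proofs

We use two known tools.

**Proposition 6.** *Let $Z_1,\dots,Z_k$ be independent centered random operators between separable Hilbert spaces. Suppose $\|Z_i\|_{HS}\le b$, and that $\|\sum\mathbb EZ_iZ_i^*\|$ and $\|\sum\mathbb EZ_i^*Z_i\|$ are at most $v$. For $u\ge1$, with probability at least $1-12ke^{-u}$,*

$$\Big\|\sum Z_i\Big\|\le\sqrt{2vu}+3bu.$$

*Proof.* Theorem 7.3.1 of Tropp [2015] states the following for matrices. Let $V_1,V_2$ dominate the two variance matrices, and put $v'=\max_i\|V_i\|$. Then for $t\ge\sqrt{v'}+b/3$,

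$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le4\,\frac{\operatorname{Tr}V_1+\operatorname{Tr}V_2}{v'}\exp\Big(-\frac{t^2/2}{v'+bt/3}\Big).$$

Start from the variance matrices and raise one top eigenvalue to $v'=v+b^2$. The trace ratio is then at most $2k+1$. Take $t=\sqrt{2v'u}+2bu/3$. The result is dimension-free, so it extends to Hilbert spaces by finite-dimensional compression. ∎

**Proposition 7** [Györfi et al., 2002, Theorems 11.3 and 7.1]. *Take $k$ independent pairs from $\rho^{te}$.*

*(a) Clipped least squares over a fixed $q$-dimensional space $V$ has expected squared error at most $8\inf_{g\in V}\|g-f\|_\rho^2+Cq\log(ek)/k$.*

*(b) Empirical risk minimization over a fixed finite set $\mathcal F$ of functions bounded by $1$ has expected squared error at most $2\min_{g\in\mathcal F}\|g-f\|_\rho^2+C\log(e|\mathcal F|)/k$.*

### 7.1 Appendix: Upper bound

Here $\lesssim$ hides constants depending on $r,s,R,E,W$. We may assume that $m$ is even.

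Step 2 of the algorithm retains at least $n/(2W)$ pairs, except with probability $e^{-n/(8W)}$. There are $O(n^2)$ candidates, so by Proposition 7(b) selection costs $O(\log n/n)$. It is enough to exhibit one good candidate for each bound.

For $\lambda\le1$, put

$$z(x)=(T+\lambda)^{-1/2}K_x,\qquad N=E\lambda^{-s},\qquad\eta=\lambda^{2r},\qquad f_\lambda=(T+\lambda)^{-1}\mathbb E[yK_x].$$

Assumptions 1 and 2 give

$$\mathbb E[z\otimes z]\preceq I,\qquad\mathbb E\|z\|^2\le N,\qquad\|z\|^2\le N/\eta,\qquad\|f_\lambda-f\|_\rho^2\le R^2\eta.\tag{3}$$

The last inequality follows from $f-f_\lambda=\lambda(L+\lambda)^{-1}L^rg$. Since $|f|\le1$, it follows that

$$\mathbb E\big[f_\lambda(x)^2\|z\|^2\big]\le2N+2(N/\eta)R^2\eta\lesssim N.\tag{4}$$

Let $\hat T$ be the empirical covariance of $k$ independent inputs whose average law is $\rho^{te}_X$. Apply Proposition 6 to the centered terms $z\otimes z/k$, with $v=N/(\eta k)$ and $b=2v$. If $uN/(\eta k)$ is below a small absolute constant, then with probability at least $1-12ke^{-u}$,

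$$\|(T+\lambda)^{-1/2}(\hat T-T)(T+\lambda)^{-1/2}\|\le\tfrac12.$$

On this event,

$$\|\Gamma\|^2\le2,\qquad\text{where }\Gamma=(\hat T+\lambda)^{-1/2}(T+\lambda)^{1/2}.\tag{5}$$

**Proof of (1).** Take the smallest grid point with $\lambda^{2r+s}\ge C_1\log n/n$, for a large constant $C_1$. If there is none, (1) is trivial. The ridge estimator on $k\asymp n$ retained pairs differs from $f_\lambda$ by

$$(\hat T+\lambda)^{-1}\Big[\frac1k\sum_i(y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda\Big].$$

The bracket is centered. After multiplication by $(T+\lambda)^{-1/2}$, its second moment is $O(N/n)$ by (3) and (4). Use (5) with $u=3\log n$. The clipped estimator has risk $O(\eta+N/n+1/n)$, which proves (1). ∎

**Proof of (2).** It suffices to prove the bound with $p\log n/n$ in place of the minimum. Indeed, $\operatorname{Tr}\Sigma\le W$. So Assumption 4 also holds with $a'^2=a^2+B\sqrt{\log n/n}$ and $p'=\lceil WB^2/a'^2\rceil$, and this choice gives the other term.

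Define

$$\delta=\ell\Big(\frac N{Jm}+\frac{\sqrt N}{\sqrt J\,m}\Big),\qquad\tau=\frac{a^2}{B^2}.$$

Let $\lambda$ be the smallest grid point such that

$$\eta\ge C_1B^2\delta.\tag{6}$$

Solving for $\lambda$ shows that

$$\eta\lesssim\frac1n+\Big(\frac{B^2\ell}{Jm}\Big)^{\frac{2r}{2r+s}}+\Big(\frac{B^4\ell^2}{Jm^2}\Big)^{\frac{2r}{4r+s}}.\tag{7}$$

If no grid point satisfies (6), or $2p>n$, or $B^2\ell/(Jm)>\log n/n$, then (2) follows from (1). We exclude these cases and bound the distance from $f$ to $V_{\lambda,2p}$.

From now on $\hat T$ is the pooled covariance of the batches. We apply Proposition 6 at most $J+6$ times, with $u=\ell$. All the resulting bounds hold on an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim1/(Jm)$. By (6), we may include (5) among them.

*Population quantities.* Let $\mu_j$ be the mean of $z(x)$ in batch $j$, and set

$$S=\frac1J\sum_j\mu_j\otimes\mu_j,\qquad\theta=\mathbb E[y\,z(x)]=(T+\lambda)^{1/2}f_\lambda.$$

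By (3), the map $\mathcal Zh=\mathbb E[h(y)z(x)]$ is a contraction from $L^2(\rho^{te}_Y)$ to $\mathcal H$. Target shift gives $\mu_j=\mathcal Zv_j$. Hence $S=\mathcal Z\Sigma\mathcal Z^*$ and $\sigma_k(S)\le\sigma_k(\Sigma)$. Assumption 4 now yields

$$\Big\|\theta-\frac1J\sum_jc_j\mu_j\Big\|\le a,\qquad\operatorname{Tr}\big[S(S+\tau+\delta)^{-1}\big]\le p,\qquad\sigma_{2p+1}(S)\le\tau.\tag{8}$$

The last inequality holds because each eigenvalue above $\tau$ contributes more than $1/2$ to the trace in Assumption 4.

*Sampling noise.* Let $\mu_j+\xi_j'$ and $\mu_j+\xi_j''$ be the averages of $z$ over the halves of batch $j$. Since $\psi_j\le W$, the covariance of $z$ within a batch has norm at most $W$ and trace at most $WN$. Put $\zeta=\ell^2N/(m^2\eta)$. From $\eta\ge\delta$ we get

$$\zeta\le\frac\ell m\min\{J,\sqrt{NJ}\}.\tag{9}$$

Let $u_1,\dots,u_J$ be fixed vectors in any separable Hilbert space, and let $\xi$ stand for $\xi'$ or $\xi''$. Applying Proposition 6 to the summands $\frac2mu_j\otimes(z-\mu_j)$ gives

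$$\Big\|\sum_ju_j\otimes\xi_j\Big\|^2\lesssim\frac\ell m\Big(N\Big\|\sum_ju_j\otimes u_j\Big\|+\sum_j\|u_j\|^2\Big)+\zeta\max_j\|u_j\|^2.\tag{10}$$

Use (10) with the standard basis of $\mathbb R^J$. Also apply Proposition 6 to the vector $(\xi_j')_j\in\mathcal H^J$ and to each $\xi_j'$. With (9), these give

$$\Big\|\sum_j\xi_j'\otimes\xi_j'\Big\|\lesssim\frac{\ell(N+J)}m,\qquad\sum_j\|\xi_j'\|^2\lesssim\frac{\ell NJ}m,\qquad\max_j\|\xi_j'\|^2\lesssim\frac{\ell N}m+\zeta.$$

Now condition on the first halves, and use (10) with $u_j=\xi_j'$ and $\xi=\xi''$. By (9),

$$\Big\|\sum_j\xi_j'\otimes\xi_j''\Big\|^2\lesssim\frac{\ell^2N(N+J)}{m^2}+\zeta\Big(\frac{\ell N}m+\zeta\Big)\lesssim J^2\delta^2.\tag{11}$$

Finally take $u_j=J^{-1}(S+\tau+\delta)^{-1/2}\mu_j$. Then $\max_j\|u_j\|^2\le\|\sum u_j\otimes u_j\|\le1/J$, and $\sum\|u_j\|^2\le p/J$ by (8). Therefore $G=\sum_ju_j\otimes(\xi_j'+\xi_j'')$ satisfies

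$$\|G\|^2\lesssim\frac{\ell(N+p)}{Jm}+\frac\zeta J\lesssim\delta+\frac{\ell p}{Jm}.\tag{12}$$

*The learned subspace.* Let $\hat S$ be the self-adjoint part of $J^{-1}\sum_j(\mu_j+\xi_j')\otimes(\mu_j+\xi_j'')$, so that $\hat A_\lambda=\Gamma\hat S\Gamma^*$. For any $h$,

$$\langle h,(\hat S-S)h\rangle=\big\langle(S+\tau+\delta)^{1/2}h,\,Gh\big\rangle+\frac1J\sum_j\langle\xi_j',h\rangle\langle\xi_j'',h\rangle.$$

The first term is at most $\frac12\langle h,(S+\tau+\delta)h\rangle+\frac12\|Gh\|^2$ in absolute value. By (11) and (12),

$$\tfrac12S-\Delta\preceq\hat S\preceq\tfrac32S+\Delta,\qquad\Delta\lesssim\tau+\delta+\frac{\ell p}{Jm}.$$

Put $\tilde S=\Gamma S\Gamma^*$. By (5) and (8),

$$\tfrac12\tilde S-2\Delta\preceq\hat A_\lambda\preceq\tfrac32\tilde S+2\Delta,\qquad\sigma_{2p+1}(\tilde S)\le2\tau.$$

By the min–max principle, $\hat A_\lambda$ has at most $2p$ eigenvalues above $3\tau+2\Delta$. Let $Q$ be the projection onto the orthogonal complement of the eigenvectors selected for $q=2p$. Then $Q\hat A_\lambda Q\preceq3\tau+2\Delta$, and hence

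$$\|Q\tilde SQ\|\le6\tau+8\Delta.\tag{13}$$

No gap in the spectrum of $S$ has been used.

*Error decomposition.* Set

$$F=(\hat T+\lambda)^{-1/2}\Gamma\theta,\qquad F_V=(\hat T+\lambda)^{-1/2}(I-Q)\Gamma\theta\in V_{\lambda,2p}.$$

Write $f-F_V=(f-f_\lambda)+(f_\lambda-F)+(F-F_V)$.

**I term.** Its squared norm is at most $R^2\eta$ by (3).

**II term.** We have $f_\lambda-F=(\hat T+\lambda)^{-1}(\hat T-T)f_\lambda$. On $\Omega$, its norm is at most $2\|(T+\lambda)^{-1/2}(\hat T-T)f_\lambda\|_{\mathcal H}$. The inputs are independent with average law $\rho^{te}_X$. So by (4), this quantity has second moment $O(N/(Jm))=O(\eta)$.

**III term.** Its norm is at most $\|\Gamma\|\,\|Q\Gamma\theta\|$. By (8) and the Cauchy–Schwarz inequality in $j$,

$$\|Q\Gamma\theta\|\le\sqrt2\,a+B\|Q\tilde SQ\|^{1/2}.$$

By (13) and (6), the square of the third term is $O\big(a^2+\eta+B^2\ell p/(Jm)\big)$. In the cases that remain, $B^2\ell p/(Jm)\le p\log n/n$.

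Outside $\Omega$, the squared distance from $f$ to $V_{\lambda,2p}$ is at most $1$, and $\mathbb P(\Omega^c)\lesssim\eta$. Thus

$$\mathbb E\inf_{g\in V_{\lambda,2p}}\|g-f\|_\rho^2\lesssim a^2+\eta+\frac{p\log n}n.$$

The space $V_{\lambda,2p}$ is independent of the labeled sample. Proposition 7(a) and (7) complete the proof. ∎

### 7.2 Appendix: Lower bounds

For each integer $D\ge1$, rescale a fixed smooth bump into $D$ disjoint cubes of side of order $D^{-1/d}$ inside $(0,\frac12)^d$. Subtract from each bump its reflection under $x\mapsto-x$, and normalize. This gives odd orthonormal functions $e_1,\dots,e_D$ with disjoint supports. For all $\omega\in\{\pm1\}^D$,

$$\Big\|\sum_l\omega_le_l\Big\|_\infty\le C_0\sqrt D,\qquad\Big\|L^{-r}\sum_l\omega_le_l\Big\|_\rho\le C_0D^{\frac12+\frac rs}.$$

The second bound follows by scaling for Sobolev norms of integer order, and by interpolation in general. Put

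$$f_\omega=\alpha\sum_l\omega_le_l,\qquad\alpha^2\le c_0D^{-(2r+s)/s}.\tag{14}$$

The constant $c_0$ is taken as small as needed. In particular, $\|f_\omega\|_\infty\le1/4$ and $\|L^{-r}f_\omega\|_\rho\le R/2$.

We use Assouad's lemma in the following form.

**Lemma 8.** *Fix a function $f_0$. For each $\omega$, let $P_\omega$ be a mixture of data laws from the class, all with regression function $f_0+f_\omega$. Suppose $\mathrm{KL}(P_\omega\|P_{\omega'})\le1/2$ whenever $\omega,\omega'$ differ in one coordinate. Then the minimax risk is at least $D\alpha^2/2$.*

*Proof.* By Bessel's inequality, the loss is at least $\sum_l(\langle\tilde f-f_0,e_l\rangle-\alpha\omega_l)^2$. Average over two neighbors that differ in coordinate $l$. The $l$-th term has mean at least $\alpha^2(1-\mathrm{TV})$, and $\mathrm{TV}\le1/2$ by Pinsker's inequality. ∎

Let $J'=2\lfloor J/2\rfloor$, and group the first $J'$ batches in pairs. Call $(\epsilon_j)$ *paired signs* if the two batches of each pair receive $+1$ and $-1$ in some order, and any leftover batch receives $0$. For any function $h$,

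$$v_j=1+\epsilon_jh,\quad c_j=\epsilon_jJ/J'\quad\Longrightarrow\quad\frac1J\sum_jv_j=1,\quad\frac1J\sum_jc_jv_j=h,\quad\frac1J\sum_jc_j^2\le\frac32.\tag{15}$$

For such weights $\Sigma$ has rank at most $2$.

**Proof of Theorem 2.** Write $\varepsilon_n=n^{-2r/(2r+s)}$. For each of the four terms in the sum, it suffices to bound the risk below by a constant times the minimum of that term and $\varepsilon_n$.

*The two unlabeled terms.* Let $y\in\{\pm1\}$ have conditional mean $f_\omega(x)$. Take $v_j=1+2\epsilon_jy/B$ with paired signs. By (15), Assumption 4 holds with zero approximation error. To define $P_\omega$, choose the order of the signs in each pair independently and uniformly.

Fix neighbors $\omega,\omega'$. The labeled sample contributes $O(n\alpha^2)$ to their divergence. Put

$$g=2f_\omega/B,\qquad g'=2f_{\omega'}/B,\qquad\gamma=4\alpha^2/B^2,\qquad t=D\gamma.$$

Then $\|g\|^2=\|g'\|^2=t$ and $\langle g,g'\rangle=t-2\gamma$.

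Batch $j$ has density $1+\epsilon_jg$. Reflect the inputs of the second batch in a pair. Since $g$ is odd, the $2m$ inputs of the pair then have joint density

$$q_g=\frac12\prod_{i=1}^{2m}(1+g(x_i))+\frac12\prod_{i=1}^{2m}(1-g(x_i))=\sum_{|I|\text{ even}}\ \prod_{i\in I}g(x_i).$$

By convexity, $\mathrm{KL}(q_{g'}\|q_g)\lesssim m\gamma$.

When $mt\le1$ there is a better bound. The arithmetic–geometric mean inequality gives $q_g\ge\prod_i(1-g(x_i)^2)^{1/2}$. Hence

$$\mathrm{KL}(q_{g'}\|q_g)\le\int\frac{(q_g-q_{g'})^2}{q_g}\le\int(q_g-q_{g'})^2\prod_i\big(1+g(x_i)^2\big)\,dx_i.$$

Each factor $1+g^2$ is even, is at most $2$, and has integral $1+t$. Since $g$ and $g'$ are odd, the terms for different sets $I$ are orthogonal in the last integral. Also,

$$\|g^{\otimes k}-g'^{\otimes k}\|^2=2\big(t^k-(t-2\gamma)^k\big)\le4k\gamma t^{k-1}.$$

Therefore

$$\mathrm{KL}(q_{g'}\|q_g)\le(1+t)^{2m}\sum_{k\ge2}\binom{2m}k2^k\,4k\gamma t^{k-1}\le16\,m\gamma\,e^{2mt}\big(e^{4mt}-1\big)\lesssim m^2t\gamma.$$

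Combining the two bounds and summing over the pairs, the divergence between neighbors is at most a constant times

$$n\alpha^2+\min\Big\{\frac{Jm\alpha^2}{B^2},\ \frac{Jm^2D\alpha^4}{B^4}\Big\}.$$

Take equality in (14), with

$$D=\Big\lceil\max\Big\{n^{\frac s{2r+s}},\ \min\Big[(Jm/B^2)^{\frac s{2r+s}},\ (Jm^2/B^4)^{\frac s{4r+s}}\Big]\Big\}\Big\rceil.$$

The divergence is then $O(c_0)$. Lemma 8 gives a lower bound of order $D^{-2r/s}$, as required for both terms.

For estimators that ignore the batches, only $n\alpha^2$ remains in the divergence. Taking $D=\lceil n^{s/(2r+s)}\rceil$ proves the last sentence of the theorem.

*The term $a^2$.* Fix a Borel injection $\iota:X\to[\frac12,1]$. Given $x$, let $y=\pm\iota(x)$ with conditional mean $f_\omega(x)$. The labeled divergence between neighbors is again $O(n\alpha^2)$. The input is now a measurable function of the label, so

$$v_j=1+\epsilon_j\,\frac{y-f_\omega(x)}2$$

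are valid label weights. Every batch has uniform inputs, whatever $\omega$ is. By (15), Assumption 4 holds as soon as $\|f_\omega\|_\rho^2=D\alpha^2\le a^2$. Choose

$$D=\lceil n^{s/(2r+s)}\rceil,\qquad\alpha^2=\min\{c_0D^{-(2r+s)/s},\,a^2/D\}.$$

Lemma 8 gives a bound of order $a^2\wedge\varepsilon_n$.

*The term $p/n\wedge B/\sqrt n$.* If $p\le3$, use the first construction with $D=1$ and $\alpha^2=c_0/n$. Since $q_g=q_{-g}$, the batches carry no information, and Lemma 8 gives order $1/n$.

Let $p\ge4$, and keep the law $y=\pm\iota(x)$. Take $\alpha^2=c_0/n$, and let $D$ be the largest power of two not exceeding

$$\min\{p-2,\ J/4,\ B\sqrt n,\ n^{s/(2r+s)}\}.$$

Then (14) holds. Applying a normalized Hadamard matrix to $e_1,\dots,e_D$ gives an orthonormal basis $\tilde e_1,\dots,\tilde e_D$ of their span with $|\tilde e_l|\le C_0$. Write $f_\omega=\sum_l\vartheta_l\tilde e_l$, so that $\sum_l\vartheta_l^2=D\alpha^2$.

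Put $k_0=\lfloor J/4\rfloor$ and $k_1=\lfloor J/(4D)\rfloor$. Assign the batches as follows.

- Each of the two weights $1\pm(y-f_\omega(x))/2$ goes to $k_0$ batches, with coefficient $\pm J/k_0$.
- Each of the $2D$ weights $1\pm\tilde e_l(x)/(2C_0)$ goes to $k_1$ batches, with coefficient $\pm C_0\vartheta_lJ/k_1$.
- The remaining batches have weight $1$ and coefficient $0$.

The weights average to $1$, and the rank of $\Sigma$ is at most $D+2\le p$. Moreover,

$$\frac1J\sum_jc_jv_j=(y-f_\omega)+f_\omega=y,\qquad\frac1J\sum_jc_j^2\le16+16C_0^2D^2\alpha^2\le B^2,$$

where we used $B\ge6$ and $D\le B\sqrt n$. The input laws of the batches do not depend on $\omega$. Lemma 8 gives a bound of order $D/n$. Since $p\le J$, this is of order $\min\{p/n,\,B/\sqrt n,\,\varepsilon_n\}$. ∎

In the next two proofs, $D=\lceil n^{s/(2r+s)}\rceil$ and equality holds in (14).

**Proof of Theorem 3.** Let $f_0=\kappa\cos2\pi x_1$, with $\kappa\in(0,\frac14]$ so small that $\|L^{-r}f_0\|_\rho\le R/2$. In every batch, let $y\in\{\pm1\}$ have conditional mean $f_0+f_\omega$. Give batch $j$ the input density $1+\frac12\epsilon_j\cos2\pi x_1$, with fixed paired signs.

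Since $f_\omega$ is odd, the mean label in batch $j$ is $\epsilon_j\kappa/4$. Thus $v_j=1+\epsilon_j\kappa y/4$. By (15), Assumption 4 holds with $a=0$, $p=2$ and $B_0=5/\kappa$. The law of the batches does not depend on $\omega$, and the labeled divergence is $O(n\alpha^2)=O(c_0)$. Lemma 8 applies. ∎

**Proof of Theorem 4.** Part (a) is (2) with $a=0$, $p=J$ and fixed $B$.

For (b), let $h$ be the residual of $y$ after projection onto the span of the $v_j$. It is bounded and nonzero, and $\langle h,y\rangle=\|h\|^2$. It is orthogonal to every $v_j$, and hence to their average $1$. Give $(x,y)$ the density

$$1+h(y)f_\omega(x)/\|h\|^2$$

with respect to $dx\otimes\rho^{te}_Y$. For small $c_0$ this density lies in $[\frac12,\frac32]$. It has the required marginals, and its regression function is $\mathbb Ey+f_\omega$. Every batch has uniform inputs, and the labeled divergence is $O(n\alpha^2)$. Lemma 8 applies. ∎

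### 7.3 Appendix: Proof of Proposition 5

Write $v_j(y)=\gamma_je^{t_jy}/Z(y)$, where

$$\gamma_j^{-1}=\int e^{t_jy}d\pi\in[e^{-1},e],\qquad Z(y)=\frac1J\sum_j\gamma_je^{t_jy}\in[e^{-2},e^2].$$

This gives $v_j\le e^4$.

Let $P$ be a polynomial of degree less than $q$. Markov's inequality gives $\|P'\|_\infty\le q^2\|P\|_\infty$ on $[-1,1]$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(2q^2)$, and this interval contains at least $J/(16q^2)$ grid points. Consequently

$$\|P'\|_\infty\le8q^3\Big(\frac1J\sum_jP(t_j)^2\Big)^{1/2}.$$

By the Riesz representation theorem, there are $c_j$ with $J^{-1}\sum_jc_j^2\le C^2q^6$ such that, for all these polynomials,

$$\frac1J\sum_j\gamma_jP'(t_j)=\frac1J\sum_jc_j\gamma_jP(t_j).$$

Apply this to the Taylor polynomial of degree $q-1$ of $t\mapsto e^{ty}$. The remainder and its derivative are at most $e/(q-1)!$ on $[-1,1]$. Up to errors of order $q^3/(q-1)!$, the left side is $yZ(y)$ and the right side is $Z(y)J^{-1}\sum_jc_jv_j(y)$. This proves the first two conditions of Assumption 4.

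The same expansion puts every $v_j$ within $O(1/q!)$ of the $q$-dimensional space spanned by $y^k/Z(y)$, $0\le k<q$. Hence $\sum_{k>q}\sigma_k(\Sigma)=O(1/q!^2)$, which is at most $a^2/B^2$ for large $C'$. The trace in Assumption 4 is therefore at most $q+1$. ∎
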